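# Three Divergence Conditions for Hybrid Algorithms for Generalized Equilibrium Problems and a Strictly Pseudocontractive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Mann parameter $\alpha_n$ may tend to $1$ in Kangtunyakarn's hybrid algorithm for a strict pseudocontraction and two generalized equilibrium problems with a common solution in a Hilbert space. When the equilibrium problems are absent, the algorithm is the shrinking projection method, and we prove that it always converges to the nearest solution if and only if $\sum(1-\alpha_n)=\infty$. When the equilibrium step and the Mann step produce separate half-spaces, the condition becomes $\sum(1-\alpha_n)/\log(n+1)=\infty$. For the original algorithm it is $\sum(1-\alpha_n)^2=\infty$. The last two conditions are sufficient in general, and are necessary when $\{\alpha_n\}$ is nondecreasing and the space is infinite-dimensional. In particular, adding the valid half-spaces of an equilibrium problem can destroy convergence to the fixed point of a Banach contraction.

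## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem has the solution set

$$\mathrm{EP}(F,A)=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$

The mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

**Definition 1.1.** Let $0\le\kappa<1$. We call $T:C\to C$ a *$\kappa$-strict pseudocontraction* if $I-T$ is $\frac{1-\kappa}{2}$-inverse strongly monotone, and a *pseudocontraction* if $I-T$ is monotone. Its fixed point set is $F(T)$.

The following hypotheses are those of Kangtunyakarn [1, Theorem 3.1].

**(H)** The bifunctions $F,G$ satisfy (A1)–(A4) of Section 2. The mappings $A,B$ are $\alpha$- and $\beta$-inverse strongly monotone, $T$ is a $\kappa$-strict pseudocontraction, and $\mathfrak F=F(T)\cap\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)\ne\emptyset$. Moreover,

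$$r_n\in[a,b]\subset(0,2\alpha),\quad s_n\in[c,d]\subset(0,2\beta),\quad [0,1]\ni\delta_n\to\delta\in(0,1),\quad \kappa\le\alpha_n<1.$$

Given $x_n\in C$, define $u_n,v_n,z_n\in C$ by

$$\begin{gathered}
F(u_n,u)+\langle Ax_n,u-u_n\rangle+\tfrac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0\quad\forall u\in C,\\
G(v_n,v)+\langle Bx_n,v-v_n\rangle+\tfrac1{s_n}\langle v-v_n,v_n-x_n\rangle\ge0\quad\forall v\in C,\\
z_n=\delta_nu_n+(1-\delta_n)v_n.
\end{gathered}\tag{1.1}$$

We write $\lambda_n=1-\alpha_n$ and

$$\mathcal H(x,y)=\{z:\|y-z\|\le\|x-z\|\}=\{z:\langle y-x,z-x\rangle\ge\tfrac12\|y-x\|^2\}.$$

Every algorithm below starts from $x_1\in C_1=C$ and sets $x_{n+1}=P_{C_{n+1}}x_1$. The algorithm of [1] is

$$C_{n+1}=C_n\cap\mathcal H\big(x_n,\ \alpha_nz_n+\lambda_nTz_n\big).\tag{1.2}$$

For $F=G=0$ and $A=B=0$, it reduces to the shrinking projection method

$$C_{n+1}=C_n\cap\mathcal H\big(x_n,\ \alpha_nx_n+\lambda_nTx_n\big).\tag{1.3}$$

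One may also keep (1.3) and add a separate half-space for the equilibrium problems:

$$C_{n+1}=C_n\cap\mathcal H\big(x_n,\ \alpha_nx_n+\lambda_nTx_n\big)\cap\mathcal H(x_n,z_n).\tag{1.4}$$

Takahashi, Takeuchi, and Kubota introduced (1.3) and proved the following.

**Theorem 1.2 (see [2]).** *If $T:C\to C$ is nonexpansive, $F(T)\ne\emptyset$, and $0\le\alpha_n\le\bar\alpha<1$, then (1.3) converges strongly to $P_{F(T)}x_1$.*

Kimura and Takahashi [3] weakened the parameter condition to $\liminf\alpha_n<1$. The steps of hybrid methods are also known to be square summable [4]; see [5] for a recent version with relaxation parameters. For (1.3), this gives $\sum\lambda_n^2\|x_n-Tx_n\|^2<\infty$, so $\sum\lambda_n^2=\infty$ suffices. This is the weakest condition we know to follow from earlier work.

By comparison, Marino and Xu [6] proved that Mann's iteration converges weakly when $\kappa<\alpha_n<1$ and $\sum(\alpha_n-\kappa)\lambda_n=\infty$. If $\alpha_n\to1$, the latter condition is just $\sum\lambda_n=\infty$. Their CQ theorem needs only $\alpha_n<1$, because a correction term makes its half-space independent of $\alpha_n$.

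Algorithm (1.2) has no such correction. Theorem 3.1 of [1] asserts convergence to $P_{\mathfrak F}x_1$ under (H) alone, but steps (3.27), (3.35), and (3.41) of its proof use a positive lower bound for $\lambda_n$. We show that some additional condition is needed, and determine how weak it can be.

| Algorithm | Sufficient for convergence to the nearest solution | Necessary for convergence on all problems when |
|---|---|---|
| (1.3) | $\sum\lambda_n=\infty$ | $H\neq\{0\}$ |
| (1.4) | $\sum\lambda_n/\log(n+1)=\infty$ | $\dim H=\infty$ and $\{\alpha_n\}$ is nondecreasing |
| (1.2) | $\sum\lambda_n^2=\infty$ | $\dim H=\infty$ and $\{\alpha_n\}$ is nondecreasing |

The first two rows are the main contribution. For the first, we introduce a Lyapunov function: the work done by $T-I$ along a path of Browder's type [7] inside $C_n$. Sufficiency in the second row uses a dyadic splitting, as in the Rademacher–Menshov inequality and the endpoint case of Young's integration inequality [8]. Sufficiency in the third is the usual square summability argument. Necessity in the last two rows comes from one construction, in which the equilibrium steps are constant.

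## 2. Preliminaries

For a nonempty closed convex set $K$, the metric projection $y=P_Kx$ is characterized by $y\in K$ and $\langle x-y,z-y\rangle\le0$ for all $z\in K$. It is firmly nonexpansive.

If $T$ is a $\kappa$-strict pseudocontraction, then $T-I$ is $\frac2{1-\kappa}$-Lipschitz, $\kappa I+(1-\kappa)T$ is nonexpansive, and $F(T)$ is closed and convex [6]. Also,

$$\|\alpha_nx+\lambda_nTx-p\|^2\le\|x-p\|^2-\lambda_n(\alpha_n-\kappa)\|x-Tx\|^2,\qquad p\in F(T).\tag{2.1}$$

The conditions on a bifunction $F$ are, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1 (see [9, 10]).** *Under (A1)–(A4), for $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

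Thus $u_n=T_{r_n}(I-r_nA)x_n$. For $0<r<2\alpha$, the mapping $T_r(I-rA)$ is nonexpansive with fixed point set $\mathrm{EP}(F,A)$. In particular, $\mathfrak F$ is closed and convex.

**Lemma 2.2 (Kirszbraun; see [11]).** *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

The next two lemmas are standard.

**Lemma 2.3.** *Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex sets, $x_1\in C_1$, $x_n=P_{C_n}x_1$, and $E_n=\|x_n-x_1\|^2$. Then*

$$\|z-x_n\|^2\le\|z-x_1\|^2-E_n\quad(z\in C_n),\qquad \|x_k-x_n\|^2\le E_k-E_n\quad(k\ge n).\tag{2.2}$$

*Suppose all $C_n$ contain a nonempty closed convex set $S$. Put $p=P_Sx_1$ and $D=\|p-x_1\|$. Then $E_n\le D^2$, $\|x_n-p\|\le D$, $\sum\|x_{n+1}-x_n\|^2\le D^2$, and $\{x_n\}$ has a strong limit $x^*$. If $x^*\in S$, then $x^*=p$.*

*Proof.* The projection inequality gives (2.2). Taking $z=p$ bounds the nondecreasing sequence $\{E_n\}$, so $\{x_n\}$ is Cauchy and $\|x^*-x_1\|\le D$. The assertions follow. □

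**Lemma 2.4.** *Under (H), there is $c_0>0$ such that (1.1) implies, for $p\in\mathfrak F$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-c_0\big(\delta_n\|x_n-u_n\|^2+(1-\delta_n)\|x_n-v_n\|^2\big).\tag{2.3}$$

*If $x_n\to x^*$ and $\|z_n-p\|\to\|x^*-p\|$, then $z_n\to x^*$ and $x^*\in\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)$.*

*Proof.* Add the inequalities defining $u_n$ and $p$, and use (A2) and inverse strong monotonicity:

$$2\langle x_n-u_n,u_n-p\rangle\ge2r_n\langle Ax_n-Ap,u_n-p\rangle\ge-\frac{r_n}{2\alpha}\|x_n-u_n\|^2.$$

Hence $\|u_n-p\|^2\le\|x_n-p\|^2-(1-\frac b{2\alpha})\|x_n-u_n\|^2$. The analogous bound for $v_n$ and convexity give (2.3).

Under the additional assumptions, (2.3) yields $u_n,v_n\to x^*$. By (1.1),

$$u_n=T_a\big(u_n+\tfrac a{r_n}(x_n-u_n)-aAx_n\big).$$

In the limit, $x^*=T_a(I-aA)x^*$. The same argument applies to $G$ and $B$. □

By (2.1) and (2.3), all three algorithms are well defined. Lemma 2.3 applies with $S=\mathfrak F$ to (1.2) and (1.4), and with $S=F(T)$ to (1.3).

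The last lemma provides our Lyapunov function.

**Lemma 2.5.** *Let $g:C\to H$ be $L$-Lipschitz with $L>0$, and put $\theta=1/(9L)$. Let $K\subset C$ be nonempty, closed, and convex, and let $x=P_Kx_1$. For $t\in[0,\theta]$, the equation*

$$p(t)=P_K\big(x_1+t\,g(p(t))\big)\tag{2.4}$$

*has a unique solution in $K$, and $p(\cdot)$ is Lipschitz. The work $W(t)=\int_0^t\langle g(p(u)),p'(u)\rangle\,du$ has the following properties:*

1. *$L\|p(t)-x\|^2\le\frac18W(t)$ and $\langle g(x),p(t)-x\rangle\le\frac{17}{16}W(t)$;*
2. *if $h\in H$ and $\langle h,p(t)-x\rangle=0$, then $W(t)\le\|g(x)-h\|^2/(7L)$.*

*Proof.* Banach's theorem gives existence and uniqueness, and $p(0)=x$. For $t<t'$, firm nonexpansiveness gives

$$\|p(t')-p(t)\|^2\le\langle t'g(p(t'))-tg(p(t)),\,p(t')-p(t)\rangle.$$

Since $t'L\le1/9$, it follows that

$$\tfrac89\|p(t')-p(t)\|^2\le(t'-t)\langle g(p(t)),p(t')-p(t)\rangle.$$

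Taking $t=0$ shows that the path is bounded, and the same inequality then shows that it is Lipschitz. Thus it is differentiable almost everywhere, with $\frac89\|p'\|^2\le\langle g(p),p'\rangle$.

Let $\Lambda(t)=\int_0^t\|p'\|$. The Cauchy–Schwarz inequality gives $\Lambda(t)^2\le\frac98\theta W(t)=W(t)/(8L)$. Moreover,

$$\big|W(t)-\langle g(x),p(t)-x\rangle\big|\le\int_0^tL\Lambda(u)\Lambda'(u)\,du\le\tfrac1{16}W(t).$$

This proves (1). Under the assumption of (2),

$$\tfrac{15}{16}W(t)\le\langle g(x)-h,p(t)-x\rangle\le\|g(x)-h\|\sqrt{W(t)/(8L)}.$$

Since $32/225<1/7$, (2) follows. □

## 3. Main Results

We first prove an inequality for shrinking half-spaces whose normals follow a Lipschitz field. No monotonicity is required.

**Theorem 3.1.** *Let $g:C\to H$ be $L$-Lipschitz with $L>0$, and let $x_1\in C_1=C$. For $1\le n\le M$, suppose that $\ell_n>0$, $g_n\in H$,*

$$C_{n+1}=\{z\in C_n:\langle g_n,z-x_n\rangle\ge\ell_n\}\ne\emptyset,\qquad x_{n+1}=P_{C_{n+1}}x_1,$$

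*and $\|g_n-g(x_n)\|\le L\|x_{n+1}-x_n\|$. Then*

$$\sum_{n=1}^M\ell_n\le\frac{\|g(x_1)\|^2}{6L}+7L\|x_{M+1}-x_1\|^2.\tag{3.1}$$

*Proof.* Let $p_n$ and $W_n$ be given by Lemma 2.5 with $K=C_n$, and put $V_n=W_n(\theta)\ge0$. Fix $n$, and write

$$\Delta=E_{n+1}-E_n,\qquad \Pi=\{z:\langle g_n,z-x_n\rangle=\ell_n\}.$$

First, we compare consecutive paths. If $p_n(t)\in C_{n+1}$, uniqueness in (2.4) gives $p_{n+1}(t)=p_n(t)$. If $p_n(t)\notin C_{n+1}$, then $p_{n+1}(t)\in\Pi$. Otherwise the new constraint would be inactive in the projection defining $p_{n+1}(t)$, and this point would be a second solution of (2.4) for $C_n$. In particular, $x_{n+1}\in\Pi$, because $p_n(0)=x_n\notin C_{n+1}$.

Put

$$t^*=\sup\{t\in[0,\theta]:p_n(t)\notin C_{n+1}\},\qquad q=p_n(t^*),\qquad W=W_n(t^*).$$

The paths coincide on $(t^*,\theta]$, and $p_{n+1}(t^*)\in\Pi$ by continuity. Thus $\langle g_n,p_{n+1}(t^*)-x_{n+1}\rangle=0$. Since $\|g(x_{n+1})-g_n\|\le2L\|x_{n+1}-x_n\|$, Lemma 2.5(2) and (2.2) give $W_{n+1}(t^*)\le\frac47L\Delta$. Consequently,

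$$W=V_n-V_{n+1}+W_{n+1}(t^*)\le V_n-V_{n+1}+\tfrac47L\Delta.\tag{3.2}$$

Next, we bound $\ell_n$. Put $d_0=\|x_{n+1}-x_n\|$, $d_1=\|q-x_n\|$, and $d_2=\|x_{n+1}-q\|$. Then $d_0^2\le\Delta$. By Lemma 2.5(1), $Ld_1^2\le W/8$ and

$$\ell_n=\langle g_n,x_{n+1}-x_n\rangle\le\tfrac{17}{16}W+Ld_0d_1+\langle g_n,x_{n+1}-q\rangle.\tag{3.3}$$

If $t^*<\theta$, then $q=p_{n+1}(t^*)\in\Pi$. The last term vanishes, so $\ell_n\le\frac98W+\frac12L\Delta$.

If $t^*=\theta$, the projection inequality for (2.4), together with (2.2), gives

$$\theta\langle g(q),x_{n+1}-q\rangle\le\langle q-x_1,x_{n+1}-q\rangle=\tfrac12\big(E_{n+1}-\|q-x_1\|^2-d_2^2\big)\le\tfrac12(\Delta-d_1^2-d_2^2).$$

Since $\|g_n-g(q)\|\le L(d_0+d_1)$, inequality (3.3) yields

$$\ell_n\le\tfrac{17}{16}W+L(d_0d_1+d_0d_2+d_1d_2)+\tfrac92L(\Delta-d_1^2-d_2^2)\le\tfrac{17}{16}W+\tfrac{11}2L\Delta.$$

In both cases, (3.2) implies

$$\ell_n\le\tfrac98(V_n-V_{n+1})+7L(E_{n+1}-E_n).$$

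Finally, Lemma 2.5(2) with $h=0$ gives $V_1\le\|g(x_1)\|^2/(7L)$. Summation proves (3.1). □

**Theorem 3.2.** *Let $0\le\kappa\le\alpha_n<1$.*

1. *Let $T:C\to C$ be a $\kappa$-strict pseudocontraction with $F(T)\ne\emptyset$, and put $D=\operatorname{dist}(x_1,F(T))$. Then (1.3) satisfies*
$$\sum_{n=1}^\infty\lambda_n\|x_n-Tx_n\|^2\le\frac{29D^2}{1-\kappa}.\tag{3.4}$$
*If $\sum\lambda_n=\infty$, then $x_n\to P_{F(T)}x_1$.*
2. *If $\sum\lambda_n<\infty$, then for $C=H$, $T=0$, and $x_1\ne0$, the limit of (1.3) is not a fixed point.*

*Proof.* (1) Once an iterate is a fixed point, the sequence is constant. Until then, apply Theorem 3.1 with

$$g=T-I,\quad L=\tfrac2{1-\kappa},\quad g_n=g(x_n),\quad \ell_n=\tfrac12\lambda_n\|g_n\|^2.$$

Since $\|g(x_1)\|\le LD$, we obtain (3.4). By Lemma 2.3, $x_n\to x^*$. If $\sum\lambda_n=\infty$, then (3.4) forces $x^*=Tx^*$, so $x^*=P_{F(T)}x_1$.

(2) Here $x_{n+1}=(1-\lambda_n/2)x_n$, and $\prod(1-\lambda_n/2)>0$. □

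Part (2) already shows that (H) alone does not suffice in [1, Theorem 3.1]. We now restore the equilibrium problems.

**Theorem 3.3.** *Assume (H).*

1. *If $\sum\lambda_n/\log(n+1)=\infty$, then (1.4) converges strongly to $P_{\mathfrak F}x_1$.*
2. *If $\sum\lambda_n^2=\infty$, then (1.2) converges strongly to $P_{\mathfrak F}x_1$.*

*Proof.* Let $p,D,x^*$ be as in Lemma 2.3 with $S=\mathfrak F$. We must show that $x^*\in\mathfrak F$.

(1) We have $\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$, so $x^*$ solves both equilibrium problems by Lemma 2.4. Put $g=T-I$, $L=2/(1-\kappa)$, and

$$Y(n,k)=\sum_{i=n}^{k-1}\langle g(x_i)-g(x_n),x_{i+1}-x_i\rangle.$$

For $n<m<k$, (2.2) gives

$$Y(n,k)-Y(n,m)-Y(m,k)=\langle g(x_m)-g(x_n),x_k-x_m\rangle\le\tfrac L2(E_k-E_n).$$

Since $Y(n,n+1)=0$, bisection shows that $Y(n,k)\le\frac{lL}2(E_k-E_n)$ whenever $1\le k-n\le2^l$.

Now $\frac12\lambda_i\|g(x_i)\|^2\le\langle g(x_i),x_{i+1}-x_i\rangle$, and $\langle g(x_n),x_k-x_n\rangle\le LD^2$. With $n_j=2^{2^j}$, we get

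$$\sum_{n_j\le i<n_{j+1}}\tfrac12\lambda_i\|g(x_i)\|^2\le LD^2+2^jL(E_{n_{j+1}}-E_{n_j}).$$

Divide by $2^j\le\log_2i$ and sum over $j\ge0$. This gives $\sum_{i\ge2}\lambda_i\|g(x_i)\|^2/\log_2i\le6LD^2$. Therefore $g(x^*)=0$.

(2) Put $y_n=\alpha_nz_n+\lambda_nTz_n$. The numbers $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|$ are square summable. Since $\|y_n-p\|\le\|z_n-p\|\le\|x_n-p\|$, Lemma 2.4 shows that $z_n\to x^*$ and that $x^*$ solves both equilibrium problems.

Suppose $Tx^*\ne x^*$. Since $\lambda_n\|Tz_n-z_n\|=\|y_n-z_n\|\to0$, we have $\alpha_n\to1$. By (2.1),

$$\lambda_n(\alpha_n-\kappa)\|z_n-Tz_n\|^2\le\|x_n-p\|^2-\|y_n-p\|^2\le2D\|x_n-y_n\|.$$

Hence $\sum\lambda_n^2<\infty$, a contradiction. □

Neither condition can be weakened for monotone parameters.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, let $0\le\kappa<1$, and let $\{\alpha_n\}\subset[\kappa,1)$ be nondecreasing. Take $C=H$, $x_1=0$, $F=G=0$, $r_n=s_n=1$, and any $\{\delta_n\}$ as in (H).*

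1. *If $\sum\lambda_n/\log(n+1)<\infty$, there are a $1$-inverse strongly monotone mapping $A=B$ and a Banach contraction $T$ such that $\mathfrak F=F(T)$, but the limit of (1.4) is not in $F(T)$.*
2. *If $\sum\lambda_n^2<\infty$, there are a $1$-inverse strongly monotone mapping $A=B$ and a nonexpansive $T$ such that $\mathfrak F\ne\emptyset$, but the limit of (1.2) is not in $F(T)$.*

*Proof.* We construct an orbit that repeatedly leaves an axis, makes many orthogonal steps, and returns to the axis slightly farther along. In case (1), put $\tau_n=\sqrt{\lambda_n/\log(n+1)}$. In case (2), put $\tau_n=\lambda_n$. In either case $\{\tau_n\}$ is nonincreasing and square summable.

*Step 1. The schedule.* For $j\ge0$, put

$$\mu_j=(3/4)^j,\quad N_j=\lfloor10^{-4}/\mu_j\rfloor,\quad \nu_j=\#\{n:\tau_n>\mu_{j+1}\},\quad J_j=1+\Big\lfloor\frac{\nu_j}{N_j+2}\Big\rfloor.$$

Interchanging the sums shows that $\sum\mu_j^2\nu_j<\infty$. Also $\mu_jJ_j\le\mu_j+10^4\mu_j^2\nu_j$. We may therefore fix $j_0$ with

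$$\mu_{j_0}\le10^{-4},\qquad\sum_{j>j_0}\mu_jJ_j\le\tfrac12.\tag{3.5}$$

Divide the positive integers into consecutive *phases* $j=j_0,j_0+1,\dots$. Phase $j_0$ has $\lceil2/\mu_{j_0}\rceil$ indices. Each later phase $j$ consists of $J_j$ *blocks*, each with *positions* $1,\dots,N_j+2$.

A phase $j>j_0$ has more than $\nu_j$ and at most $\nu_j+N_j+2=O(\mu_j^{-2})$ indices. Thus an index $n$ in phase $j$ satisfies $n=O(\mu_j^{-2})$, and it satisfies $\tau_n\le\mu_j$ if $j\ge j_0+2$. Hence there is $\Gamma\ge1$ such that

$$\tau_n\le\Gamma\mu_j,\qquad\log(n+1)\le\Gamma\log(N_j+1)\qquad(n\text{ in phase }j\ge j_0).\tag{3.6}$$

Choose orthonormal vectors $e_0$ and $e_{j,l}$, where $j>j_0$ and $1\le l\le N_j$. Put $\mathbf 1_j=\sum_le_{j,l}$. For $n$ in phase $j$, define $w_n=\mu_je_0+h_n$, where

$$h_n=\begin{cases}\frac18\mu_je_{j,i}&\text{at position }i\le N_j,\\ 8\mu_j^2\mathbf 1_j&\text{at position }N_j+1,\\ 0&\text{at position }N_j+2\text{ and in phase }j_0.\end{cases}$$

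Put $\varepsilon_n=0$ in case (1), and $\varepsilon_n=\lambda_n/(8\Gamma)$ in case (2). Then $m_n=\mu_j+\varepsilon_n\in[\mu_j,\frac98\mu_j]$. Define

$$C_1=H,\qquad C_{n+1}=C_n\cap\mathcal H(x_n,\ x_n+m_ne_0+h_n),\qquad x_{n+1}=P_{C_{n+1}}0.\tag{3.7}$$

When a phase is fixed, we write $\mu,N$ for $\mu_j,N_j$.

*Step 2. The orbit.* We show that $x_n=\rho_ne_0+\xi_n$, with the following properties.

**(a)** We have $0\le\rho_n\le3$. The increment $\rho_{n+1}-\rho_n$ is zero at positions $i\le N$, at least $2\mu/5$ at position $N+1$, and at least $\mu/2$ at position $N+2$ and in phase $j_0$.

**(b)** In phase $j_0$, $\xi_n=0$. Each later block has numbers $\sigma_1,\dots,\sigma_N\in[4\mu,6\mu]$ and $\sigma\in[7\mu,24\mu]$ such that $\xi_n=\sum_{l<i}\sigma_le_{j,l}$ at position $i\le N+1$, and $\xi_n=\sigma\mathbf 1_j$ at position $N+2$.

Let $K(\rho)$ be the set of all $z$ with $\langle z,e_0\rangle\ge\rho$ and $\langle z,e_{j,l}\rangle\ge0$ for all $j,l$. We say that $C_n$ has *level* $\rho\ge0$ if

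$$K(\rho)\subset C_n\subset\{z:\langle z,e_0\rangle\ge\rho\}.$$

In that case $x_n=\rho e_0$. In phase $j_0$, we have $x_{n+1}=x_n+\frac12m_ne_0$, so this phase produces a set with level in $[1,2]$. We show that each block takes a set of level $\rho$ to a set of level in $[\rho,\rho+2\mu]$. By induction and (3.5), we may assume $1\le\rho\le3-2\mu$. Within the block, we index $m_n$ by position.

For $l\le N$, put $\sigma_l=4m_l^2/\mu+\mu/16\in[4\mu,6\mu]$. If the iterate at position $l$ is as claimed, the half-space it produces is

$$m_l\big(\langle z,e_0\rangle-\rho\big)+\tfrac\mu8\langle z,e_{j,l}\rangle\ge\tfrac\mu8\sigma_l.\tag{3.8}$$

For $i\le N+1$, the point $\rho e_0+\sum_{l<i}\sigma_le_{j,l}$ lies in $K(\rho)$ and gives equality in (3.8) for all $l<i$. It can be written as

$$\Big(\rho-\sum_{l<i}\frac{8m_l\sigma_l}\mu\Big)e_0+\sum_{l<i}\frac{8\sigma_l}\mu\Big(m_le_0+\frac\mu8e_{j,l}\Big).$$

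All coefficients are nonnegative, since $54N\mu<1\le\rho$. The point is thus feasible and is a nonnegative combination of inward normals of active constraints, so it is the projection of $0$. By induction, the iterates are as claimed up to position $N+1$.

At position $N+1$, write $m=m_{N+1}$ and $h=8\mu^2\mathbf 1_j$. Since $N\mu\le10^{-4}$,

$$\|h\|^2\le\frac{\mu^3}{150},\qquad0\le\langle h,\xi\rangle\le\frac{\mu^2}{50}\quad\text{if all }\langle\xi,e_{j,l}\rangle\in[0,24\mu].\tag{3.9}$$

The projection of $0$ onto the new half-space alone is $x'=\rho'(e_0+h/m)$, where

$$\rho'-\rho=\frac m2+\frac{m\langle h,\xi_n\rangle-\rho\|h\|^2}{m^2+\|h\|^2}.$$

By (3.9), the last fraction has absolute value at most $\mu/50$. Hence $2\mu/5\le\rho'-\rho\le\mu$, and $\sigma=8\mu^2\rho'/m\in[7\mu,24\mu]$. The point $x'=\rho'e_0+\sigma\mathbf 1_j$ lies in $K(\rho)$ and satisfies every inequality (3.8). It is therefore the next iterate.

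At position $N+2$, the new half-space is $\langle z,e_0\rangle\ge\rho''$, where $\rho''=\rho'+\frac12m_{N+2}\le\rho+2\mu$. Let $z\in K(\rho'')$. Then (3.8) holds, because

$$m_l(\rho''-\rho)\ge\tfrac9{10}\mu^2\ge\tfrac\mu8\sigma_l.$$

The constraint from position $N+1$ also holds, because $\langle me_0+h,z-x'\rangle\ge\mu^2/2-\mu^2/50>0$. Thus the new set has level $\rho''$. This proves (a) and (b).

*Step 3. The mapping $A$.* Put $p=5e_0$. We claim that, for all $n,k$,

$$\langle w_n-w_k,x_k-x_n\rangle\ge\|w_n-w_k\|^2,\qquad\langle w_n,p-x_n\rangle\ge\|w_n\|^2.\tag{3.10}$$

All $h_n$ and $\xi_n$ have nonnegative coordinates. By (b) and (3.9),

$$\|h_n\|^2+\langle h_n,\xi_n\rangle\le\mu_j^2/32\qquad(n\text{ in phase }j).\tag{3.11}$$

Together with $5-\rho_n\ge2$, this gives the second inequality in (3.10).

For the first inequality, suppose that $n,k$ lie in the same phase. In phase $j_0$, or if their positions agree, $w_n=w_k$. Otherwise, by symmetry, let $n$ have the smaller position $i$. If $i\le N$, then (b) and (3.11) give

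$$\langle h_n-h_k,\xi_k-\xi_n\rangle\ge\tfrac12\mu^2-\langle h_k,\xi_k\rangle\ge\|h_n\|^2+\|h_k\|^2\ge\|h_n-h_k\|^2.$$

If $i=N+1$, then $h_k=0$ and $\langle h_n,\xi_k-\xi_n\rangle\ge8N\mu^3\ge\|h_n\|^2$.

Now let $n,k$ lie in phases $j<j'$. The last step of each phase gives

$$\rho_k-\rho_n\ge\tfrac12(\mu_j+\dots+\mu_{j'-1})=2(\mu_j-\mu_{j'}).$$

Different phases use orthogonal vectors $e_{j,l}$. By (3.11), the left side of the first inequality in (3.10) therefore exceeds the right side by at least

$$(\mu_j-\mu_{j'})^2-\tfrac1{32}(\mu_j^2+\mu_{j'}^2)\ge0.$$

This proves (3.10).

By (3.10), the assignment $x_n\mapsto x_n+2w_n$, $p\mapsto p$ is well defined and nonexpansive. Extend it to a nonexpansive $R:H\to H$ by Lemma 2.2, and put $A=B=(I-R)/2$. Then $A$ is $1$-inverse strongly monotone, $Ap=0$, and $Ax_n=-w_n$. Thus (1.1) gives

$$u_n=v_n=z_n=x_n+w_n.\tag{3.12}$$

*Step 4. Proof of (2).* Define

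$$Tx=x+\frac1{8\Gamma}\min\big\{1,\max\{0,5-\langle x,e_0\rangle\}\big\}e_0.$$

This mapping is nonexpansive, and $F(T)=\{x:\langle x,e_0\rangle\ge5\}$. Hence $p\in\mathfrak F$. Since $\langle z_n,e_0\rangle\le4$,

$$\alpha_nz_n+\lambda_nTz_n=x_n+w_n+\varepsilon_ne_0.$$

Thus (1.2) coincides with (3.7). By (a), its limit is not in $F(T)$.

*Step 5. Proof of (1).* Here $\varepsilon_n=0$, so (3.7) uses exactly the half-spaces $\mathcal H(x_n,z_n)$. We construct a contraction whose half-spaces leave this orbit unchanged.

For $j>j_0$ and $1\le i\le N_j+1$, put

$$f_{j,i}=\frac{\mu_j}2\sum_{l=1}^{N_j}\log\Big(\frac{N_j+1}{|l-i|+1}\Big)e_{j,l}.$$

These vectors have nonnegative coordinates. Since $\int_0^1\log^2u\,du=2$, we have $\|f_{j,i}\|^2\le\mu_j^2(N_j+1)\le\mu_j/16$. As $l$ varies, $\min\{|l-i|,|l-i'|\}$ takes each value at most four times. Using $\int_0^\infty\log^2(1+1/u)\,du=\pi^2/3<4$, we obtain

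$$\|f_{j,i}-f_{j,i'}\|^2\le\mu_j^2\sum_{u=1}^\infty\log^2\Big(1+\frac{|i-i'|}u\Big)\le4\mu_j^2|i-i'|.\tag{3.13}$$

If $n$ has position $i$ in phase $j$, put $i_j(n)=\min\{i,N_j+1\}$. If $n$ is not in phase $j$, put $i_j(n)=1$. Define

$$\gamma_n=\sum_{j>j_0}f_{j,i_j(n)}.$$

By (b) and (3.13),

$$\|x_n-x_k\|^2\ge\sum_{j>j_0}16\mu_j^2|i_j(n)-i_j(k)|\ge4\|\gamma_n-\gamma_k\|^2.$$

Also $\|\gamma_n\|\le1\le\frac12\|x_n-p\|$. Lemma 2.2 therefore gives a $\frac12$-Lipschitz mapping $\gamma:H\to H$ with $\gamma(x_n)=\gamma_n$ and $\gamma(p)=0$. Put

$$\eta=\frac1{13\Gamma^3},\qquad Tx=(1-\eta)x+\eta\big(p+\gamma(x)\big).$$

Then $T$ is a Banach contraction and $F(T)=\mathfrak F=\{p\}$. Moreover, $Tx_n-x_n=\eta\phi_n$, where $\phi_n=p-x_n+\gamma_n$. By (b), $\|\xi_n\|^2\le\mu_j/16$ in phase $j$, so $\|\phi_n\|\le7$.

Fix $n$ in phase $j$. We claim that

$$\langle\phi_n,x_k-x_n\rangle\ge2\mu^2\log(N+1)\qquad(k>n).\tag{3.14}$$

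If $\rho_k=\rho_n$, the indices lie in one block, at positions $i<i'\le N+1$. Then $x_k-x_n=\sum_{i\le l<i'}\sigma_le_{j,l}$ is orthogonal to $p-x_n$. In its inner product with $\gamma_n$, all terms are nonnegative, and the term $l=i$ is at least $2\mu^2\log(N+1)$.

Otherwise, $\rho_k-\rho_n\ge2\mu/5$ by (a). Both $\langle\gamma_n,\xi_n\rangle$ and $\langle\xi_n,\xi_k\rangle$ are at most $\mu/16$, since only the coordinates of phase $j$ contribute. Consequently,

$$\langle\phi_n,x_k-x_n\rangle\ge(5-\rho_n)(\rho_k-\rho_n)-\frac\mu8\ge\frac\mu2\ge2\mu^2\log(N+1).$$

This proves (3.14).

By (3.6), $\lambda_n=\tau_n^2\log(n+1)\le\Gamma^3\mu^2\log(N+1)$. Hence (3.14) gives $\langle\phi_n,x_k-x_n\rangle\ge\frac12\eta\lambda_n\|\phi_n\|^2$, that is,

$$x_k\in\mathcal H(x_n,\ \alpha_nx_n+\lambda_nTx_n)\qquad(k>n).$$

Each $x_k$ is the projection of $0$ onto the set in (3.7), and it satisfies all the additional constraints imposed before time $k$ by (1.4). By induction, (1.4) generates the same orbit. By (a), its limit differs from $p$. □

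**Remark 3.5.** Take $\kappa=0$. For $\lambda_n=1/(n+1)$, algorithms (1.3) and (1.4) always reach the nearest solution, while (1.2) can fail. For $\lambda_n=1/((n+2)\log(n+2))$, take the data of Theorem 3.4(1). Then (1.3) converges to the fixed point $p$, but (1.4) does not, although every added half-space contains $p$.

**Remark 3.6.** Monotonicity cannot simply be dropped from Theorem 3.4(1). The proof of Theorem 3.3(1) applies to any subsequence $\{x_{n_k}\}$, so $\sum_k\lambda_{n_k}/\log(k+1)=\infty$ is also sufficient for (1.4). We do not determine the exact conditions for (1.2) and (1.4) with nonmonotone parameters or in finite dimensions.

## 4. Applications

With constant equilibrium parameters, the condition $\sum\lambda_n=\infty$ can be recovered for the problem of [1] by relaxing the whole step toward $x_n$.

**Theorem 4.1.** *Assume (H), with $r_n,s_n,\delta_n$ constant. Define $z_n$ by (1.1), and let*

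$$y_n=\alpha_nx_n+\lambda_n\big(\kappa z_n+(1-\kappa)Tz_n\big),\qquad C_{n+1}=C_n\cap\mathcal H(x_n,y_n),\qquad x_{n+1}=P_{C_{n+1}}x_1.$$

*If $\sum\lambda_n=\infty$, then $x_n\to P_{\mathfrak F}x_1$.*

*Proof.* The rule $x_n\mapsto\kappa z_n+(1-\kappa)Tz_n$ defines a nonexpansive mapping $S:C\to C$ that does not depend on $n$ and fixes every point of $\mathfrak F$. Conversely, let $Sx=x$, and let $u,v,z$ correspond to $x$ in (1.1). For $p\in\mathfrak F$, we have $\|x-p\|\le\|z-p\|$, so (2.3) gives $u=v=z=x$. Then $Tx=x$ as well. Thus $F(S)=\mathfrak F$, and Theorem 3.2 applies to $S$. □

For Lipschitz pseudocontractions, Ishikawa's theorem [12] assumes compactness and the divergence of a series of products of two parameters. Tang, Peng, and Liu [13] removed compactness by a hybrid method. With a half-space of the type used by Solodov and Svaiter [14], Theorem 3.1 again gives a condition that is linear in the step.

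**Theorem 4.2.** *Let $T:C\to C$ be a pseudocontraction with $F(T)\ne\emptyset$, and let $T-I$ be $L$-Lipschitz with $L>0$. Let $0<\lambda_n\le\min\{1,1/(2L)\}$, $x_1\in C_1=C$, and*

$$\begin{gathered}y_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ C_{n+1}=\{z\in C_n:\langle Ty_n-y_n,z-y_n\rangle\ge0\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\end{gathered}$$

*If $\sum\lambda_n=\infty$, then $x_n\to P_{F(T)}x_1$.*

*Proof.* The set $F(T)$ is closed and convex [15], and monotonicity of $I-T$ gives $F(T)\subset C_n$. Thus Lemma 2.3 applies. Put $g=T-I$. If some $g(x_n)=0$, the sequence is constant from then on and we are done. Otherwise, put $g_n=g(y_n)$ and $\ell_n=\lambda_n\langle g_n,g(x_n)\rangle$. Since

$$\|g_n-g(x_n)\|\le L\lambda_n\|g(x_n)\|\le\tfrac12\|g(x_n)\|,$$

we have

$$\ell_n\ge\tfrac12\lambda_n\|g(x_n)\|^2,\qquad\|x_{n+1}-x_n\|\ge\frac{\ell_n}{\|g_n\|}\ge\tfrac13\lambda_n\|g(x_n)\|.$$

Theorem 3.1 therefore applies with $3L$ in place of $L$, and gives $\sum\lambda_n\|g(x_n)\|^2<\infty$. The limit is a fixed point, so it equals $P_{F(T)}x_1$. □

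In both theorems, the example $C=H$, $T=0$, $x_1\ne0$, with trivial equilibrium problems, shows that $\sum\lambda_n=\infty$ is also necessary for convergence on all problems.
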